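# The Price of Noise-Unbiasedness for the Leverage Effect: A Sharp Mean-Square Trade-off under Dependent Microstructure Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-scale estimators of the leverage effect are designed to be noise-unbiased: averaging out the microstructure noise returns the same statistic evaluated at the latent prices. This paper determines how well such estimators can perform when the noise level is uncertain. We consider continuous Itô prices with bounded, regular coefficients, and finitely dependent noise with positive spectral density.

If the noise variance is multiplied by a random factor with a fixed law on $[0,1]$, not concentrated at zero, the minimax mean squared error is an explicit constant times $(\tau/n)^{1/4}$. Here $\tau$ is the average of the factor's mean and its root mean square. The constant is exact as the sample size $n$, and then the regularity bound on the coefficients, tend to infinity. Under Gaussian noise the lower bound covers every noise-unbiased statistic. Under other noise laws it covers a multilinear class containing the latest multi-scale estimators for noisy data with deterministic weights. A cubic statistic approaches the bound and needs only two noise moments.

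In these classes, bounded worst-case risk under noise forces a worst-case root mean squared error of order at least $n^{-1/7}$ on noise-free data, where the usual rate is $n^{-1/4}$. The exponent $1/7$ is attained.

## 1 Introduction

Equity prices and their volatility tend to move in opposite directions. High-frequency econometrics measures this leverage effect by the quadratic covariation of the log-price with its spot variance. From $n$ exact prices it can be estimated at the rate $n^{-1/4}$. Under microstructure noise, pre-averaging gives $n^{-1/8}$ (Wang and Mykland, 2014; Aït-Sahalia et al., 2017).

Xiong, Chen and Wang (2025) organize the noisy problem around two requirements. An estimator should be exactly unbiased with respect to the noise, and its variances due to discretization and due to noise should both be small. They meet the first by shifting the spot-volatility windows. They address the second by averaging across subsampling scales, with weights intended to work over a wide range of noise levels. Their revision (Xiong, Chen and Wang, 2026) adds return extensions and tapered windows, and reaches $n^{-1/8}$ under dependent noise. It uses separate specifications for noise-free and noisy data. This leaves open how much better weights could achieve, and whether one noise-unbiased statistic could serve in both settings.

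This paper answers both questions in mean square. We work with Itô models whose coefficients are bounded and regular, and with finitely dependent noise whose spectral density is positive. Let the noise variance be multiplied by a random factor $\lambda\in[0,1]$. Under a mild condition on the law of $\lambda$, the best noise-unbiased estimator performs as if it faced the single level

$$\tau=\tfrac12\Big(\mathbb E\lambda+\sqrt{\mathbb E\lambda^2}\Big).$$

Its risk is proportional to $\tau^{1/4}$. We find the constant, which is exact in the limit of a large regularity bound. For Gaussian noise the lower bound places no restriction on the form of the statistic. For other laws it applies to the multilinear statistics defined in Section 2.2.

The second contribution is a sharp trade-off between the two variances. Write $D$ for the worst-case noise-free mean squared error and $N$ for the worst-case variance due to noise. In the range $D\le N=O(1)$, we prove that $D^7N$ is at least of order $n^{-2}$, and we identify the best constant. Bounded risk under noise therefore limits the noise-free rate to $n^{-1/7}$. The rate $n^{-1/8}$ under noise rules out any faster rate without it.

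The closest lower bounds concern a single observation scheme. They include Gloter and Jacod (2001) and Reiß (2011) for volatility under noise, and Liu (2026) for leverage without noise. Derumigny and Schmidt-Hieber (2023) establish unavoidable bias–variance trade-offs in nonparametric models. The obstacle here is of another kind, since noisy and noise-free samples are easy to tell apart. Unbiasedness makes the variance due to noise control the derivatives of the estimator, and accuracy on latent prices forces those derivatives to be large.

To prove this, we add first- and second-derivative terms to the van Trees argument (Gill and Levit, 1995). We borrow the local sine basis from Reiß (2011), and the use of Gaussian integration by parts to represent scores from Gobet (2001). The estimator builds on the construction of Xiong, Chen and Wang, and on flat-top realized kernels (Barndorff-Nielsen et al., 2008; Varneskov, 2017).

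Section 2 gives the model and the estimators. Section 3 states the main results. Section 4 discusses the optimal kernels and data-driven tuning, and Section 5 concludes. All proofs are in the Appendix.

## 2 Methodology

### 2.1 Model Settings

At times $t_i=i/n$, $i=0,\dots,n$, we observe

$$Y_i=X_{t_i}+\sqrt\lambda\,\varepsilon_i,\qquad \lambda\in[0,1].$$

We write $\Delta z_i=z_{i+1}-z_i$, and identify a path with its vector of values at the $t_i$ when it is the argument of a statistic. The symbols $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_p$ denote the Euclidean, Lebesgue $L^2$ and probabilistic $L^p$ norms. Constants $\bar\sigma,\gamma>0$ are fixed throughout.

**Assumption 1 (Underlying processes).** The model belongs to the following class $\mathcal P(A)$. On a filtered space with $\sigma$-field $\mathcal F$ and independent Brownian motions $W,B$,

$$dX_t=\mu_t\,dt+\sigma_t\,dW_t,\qquad d\sigma_t=a_t\,dt+f_t\,dW_t+g_t\,dB_t,\qquad X_0=0.$$

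The coefficients are progressively measurable, with $0<\sigma_t\le\bar\sigma$ and $2f_t^2+g_t^2\le\gamma^2$. Each $\zeta\in\{\mu,a,f,g\}$ satisfies $|\zeta_t|\le A$ and $\|\zeta_t-\zeta_s\|_2\le A|t-s|^{1/2}$.

The target is $L=\int_0^1 2\sigma_t^2f_t\,dt$. The combination $2f^2+g^2$ is the one appearing in the asymptotic variances of Xiong, Chen and Wang (2026).

**Assumption 2 (Noise).** The sequence $(\varepsilon_i)$ is independent of $\mathcal F$, strictly stationary, centered and square integrable. It is $q$-dependent: $(\varepsilon_i)_{i\le j}$ and $(\varepsilon_i)_{i>j+q}$ are independent for every $j$. The function $\varphi(\omega)=\sum_l\mathbb E[\varepsilon_0\varepsilon_l]\cos(l\omega)$ is everywhere positive.

Let $\nu=\varphi(0)$ be the long-run variance, and let $\Gamma$ be the covariance matrix of $(\varepsilon_0,\dots,\varepsilon_n)$. For a statistic $T$ and a probability measure $\Pi$ on $[0,1]$, put

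$$R_\lambda(T)=\mathbb E(T(Y)-L)^2,\qquad \mathcal R_A(T,\Pi)=\sup_{\mathcal P(A)}\int R_\lambda(T)\,\Pi(d\lambda),$$

$$m_k=\int\lambda^k\,\Pi(d\lambda),\qquad \tau=\frac{m_1+\sqrt{m_2}}2 .$$

**Assumption 3 (Noise levels).** The measure $\Pi$, which may depend on $n$, satisfies $n\tau\to\infty$ and $\tau^5=o(nm_1^4)$.

This holds for every fixed $\Pi\neq\delta_0$, and for shrinking noise $\Pi=\delta_{\lambda_n}$ with $n\lambda_n\to\infty$. It also holds for $\Pi=(1-p_n)\delta_0+p_n\delta_1$ with $n^{2/3}p_n\to\infty$.

### 2.2 Estimators and Their Variance Due to Noise

**Definition 1.** A statistic $T$ is *noise-unbiased* if $T(x+\sqrt\lambda\varepsilon)$ is integrable with mean $T(x)$, for all $x\in\mathbb R^{n+1}$ and $\lambda\in[0,1]$. It is *separated* if it is a linear combination of monomials $\prod_{i\in I}y_i$, of any degree, in which distinct elements of $I$ differ by more than $2q$.

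Every noise-unbiased statistic satisfies

$$R_\lambda(T)=R_0(T)+\mathbb E\operatorname{Var}(T(Y)\mid\mathcal F).\tag{1}$$

For a tensor $H$ of order $k$ and a positive matrix $\Sigma$, write $|H|_\Sigma^2=\langle H,\Sigma^{\otimes k}H\rangle$.

**Proposition 1.** Suppose that Assumption 2 holds.

(a) $T$ is separated if and only if $\mathbb ET(x+e)=T(x)$ for every $x$ and every finitely valued, centered, $2q$-dependent vector $e$, stationary or not.

(b) A separated statistic is noise-unbiased, and

$$\operatorname{Var}T(x+\sqrt\lambda\varepsilon)=\sum_{k\ge1}\frac{\lambda^k}{k!}|\nabla^kT(x)|_\Gamma^2.\tag{2}$$

(c) Under Gaussian noise every noise-unbiased statistic is smooth, and its variance is at least the sum of the first two terms in (2).

We let $\mathcal U_n$ be the class of **all noise-unbiased statistics** if the noise is Gaussian, and the class of **separated statistics** otherwise.

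*Remark 1.* Under Gaussian noise, $\mathcal U_n$ contains the estimators of Xiong, Chen and Wang (2025) with scales above $q$ and deterministic weights. Their revised estimators, with deterministic weights, window shift at least two and return extensions above $2q$, are separated. These therefore belong to $\mathcal U_n$ under every noise law. Data-driven weights generally leave the class.

### 2.3 A Cubic Estimator with Smooth Windows

A *flat-top kernel* is an even, smooth, compactly supported function equal to one near zero. Let $K,w$ be flat-top kernels supported in $[-r_0,r_0]$. Fix a smooth $\chi_0:\mathbb R\to[0,1]$ that vanishes below $r_0+1$ and equals one above $r_0+2$. For bandwidths $b,h$, put $\chi(r)=\chi_0(r/b)\chi_0((1-r)/b)$ and

$$F(r,s,t)=-\frac{\chi(r)}bK'\Big(\frac{s-r}b\Big)\,w\Big(\frac{t-s}h\Big),\qquad
\widehat L=\sum_{i,j,k=0}^{n-1}F(t_i,t_j,t_k)\,\Delta Y_i\,\Delta Y_j\,\Delta Y_k.\tag{3}$$

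The flat top of $K$ acts as a window shift, and that of $w$ as a return extension.

**Proposition 2.** Suppose that Assumption 2 holds, $h\asymp b^2\to0$ and $nh\to\infty$. Then $\widehat L$ is separated for large $n$. For every $A$, uniformly over $\mathcal P(A)$ and $\lambda\in[0,1]$,

$$R_0(\widehat L)\le(1+o(1))\Big\{4\bar\sigma^4\gamma^2b\|K\|^2+\frac{2\bar\sigma^6h}b\|K'\|^2\|w\|^2\Big\},\tag{4}$$

$$\mathbb E\operatorname{Var}(\widehat L\mid\mathcal F)\le(1+o(1))\|K'\|^2\Big\{\frac{4\bar\sigma^4\lambda\nu}{nhb}\|w'\|^2+\frac{2\bar\sigma^2\lambda^2\nu^2}{n^2h^3b}\|w''\|^2\Big\}.\tag{5}$$

## 3 Main Results

### 3.1 The Minimax Risk across Noise Levels

Define

$$V_n=8\sqrt2\,\gamma\,\bar\sigma^{9/2}\,(\nu/n)^{1/4}.$$

**Theorem 1 (Lower bound).** For every $\eta>0$ there is $A=A(\eta,\bar\sigma,\gamma)$ such that, under Assumptions 2 and 3,

$$\liminf_{n\to\infty}\ \inf_{T\in\mathcal U_n}\frac{\mathcal R_A(T,\Pi)}{V_n\tau^{1/4}}\ge1-\eta .$$

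**Theorem 2 (Upper bound).** Suppose that Assumptions 2 and 3 hold, and set

$$h=\frac1{\bar\sigma}\sqrt{\frac{\nu\tau}n},\qquad b=\frac{\bar\sigma}\gamma\sqrt{2h}.\tag{6}$$

For every $\eta>0$ one can choose a flat-top kernel $K$, and for each $n$ a kernel $w$ from a fixed finite list of flat-top kernels, so that for every $A$,

$$\limsup_{n\to\infty}\frac{\mathcal R_A(\widehat L,\Pi)}{V_n\tau^{1/4}}\le1+\eta .$$

Thus the minimax risk over $\mathcal U_n$, divided by $V_n\tau^{1/4}$, tends to one as $n\to\infty$ and then $A\to\infty$.

*Remark 2.* For Gaussian noise and $\Pi=\delta_1$, the lower bound holds for all estimators. Truncate $T$ to $[-2\gamma\bar\sigma^2,2\gamma\bar\sigma^2]$, which contains $L$, and apply (A.7) to $G(x)=\mathbb ET(x+\varepsilon)$. Unbiasedness therefore costs nothing at one known noise level.

### 3.2 The Trade-off between Discretization and Noise

For a sequence of statistics $T_n$, let

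$$D_n=\sup_{\mathcal P(A)}R_0(T_n),\qquad N_n=\sup_{\mathcal P(A)}\mathbb E\operatorname{Var}(T_n(X+\varepsilon)\mid\mathcal F),\qquad C^*=4\cdot7^7\,\nu^2\gamma^8\bar\sigma^{36}.$$

**Theorem 3.** Suppose that Assumption 2 holds. Let $\eta\in(0,1)$ and let $A$ be sufficiently large.

1. If $T_n\in\mathcal U_n$ and $N_n=O(n^{7d-2})$ for some $d\in[1/4,2/7]$, then $\liminf n^dD_n>0$.
2. If $T_n\in\mathcal U_n$ and $D_n\le N_n=O(1)$, then $\liminf n^2D_n^7N_n\ge(1-\eta)C^*$.
3. For every $d\in[1/4,2/7]$, some estimator of the form (3) has $D_n=O(n^{-d})$ and $N_n=O(n^{7d-2})$. For $d>1/4$ it can also be chosen so that $\limsup n^2D_n^7N_n\le(1+\eta)C^*$.

In terms of worst-case root mean squared error, the theorem gives the following pairs of rates.

| Required under noise | Best possible without noise in $\mathcal U_n$ |
|---|---|
| $n^{-1/8}$ | $n^{-1/8}$ |
| $n^{-1/9}$ | $n^{-8/63}$ |
| $n^{-u}$, $0\le u\le1/8$ | $n^{-(1-u)/7}$ |
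| bounded | $n^{-1/7}$ |

In particular, any sequence in $\mathcal U_n$ with the usual noise-free rate $n^{-1/4}$ has unbounded risk under noise.

## 4 Practical Aspects: Kernels and Adaptation

### 4.1 Optimal Kernels

Put $\alpha=m_1/\tau$ and $\beta=\sqrt{m_2}/\tau$, so that $\alpha+\beta=2$ and $1\le\beta<2$. The kernels in Theorem 2 approximate $K(x)=e^{-|x|}$ and the even function $w_\beta$ given by

$$\beta w_\beta''+2w_\beta'+w_\beta=0\ \text{ on }(0,\infty),\qquad w_\beta(0)=1,\quad w_\beta'(0)=0.\tag{7}$$

The exponential window is familiar from spot-volatility estimation (Figueroa-López and Wu, 2020). At a known noise level, $\beta=1$ and $w_1(x)=(1+|x|)e^{-|x|}$, the optimal kernel of Barndorff-Nielsen et al. (2008). Any uncertainty about the level gives $\beta>1$, and then $w_\beta$ oscillates. In the extreme case,

$$w_2(x)=e^{-|x|/2}\{\cos(x/2)+\sin(|x|/2)\}.$$

### 4.2 Data-Driven Tuning

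The loss disappears once unbiasedness is dropped.

**Proposition 3.** Suppose that Assumption 2 holds and $\mathbb E\varepsilon_0^4<\infty$. Fix $\eta>0$ and finitely many levels in $(0,1]$. There are estimators $T_n$ such that, for every $A$ and uniformly over $\mathcal P(A)$,

$$R_\lambda(T_n)\le(1+\eta+o(1))V_n\lambda^{1/4}\ \text{ at each of these levels},\qquad R_0(T_n)=O(n^{-1/2}\log n).$$

For a fixed, finitely supported $\Pi\ne\delta_0$, restriction to $\mathcal U_n$ therefore inflates the limiting minimax risk by at least $\tau^{1/4}/\int\lambda^{1/4}d\Pi$. This factor exceeds one unless $\Pi$ is a point mass. It is about $1.33$ for three equally likely variances in the ratio $1:10:100$, the ratio used in the simulations of Xiong, Chen and Wang (2025). It is about $1.76$ if noise is present with probability one half.

## 5 Conclusion

Under the stated assumptions, the limiting minimax risk in $\mathcal U_n$ depends on the law of the noise level only through $\tau$. Cubic statistics already approach this risk, so neither other multi-scale weights nor higher-degree terms can improve it. To be rate-optimal both with and without noise, an estimator must leave $\mathcal U_n$, for example by choosing its scales from the data. These conclusions concern worst-case mean squared error. No trade-off is claimed for convergence in probability or for each individual model.

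## References

Aït-Sahalia, Y., Fan, J., Laeven, R. J. A., Wang, C. D. and Yang, X. (2017). Estimation of the continuous and discontinuous leverage effects. *J. Amer. Statist. Assoc.* 112.

Barndorff-Nielsen, O. E., Hansen, P. R., Lunde, A. and Shephard, N. (2008). Designing realized kernels to measure the ex post variation of equity prices in the presence of noise. *Econometrica* 76.

Derumigny, A. and Schmidt-Hieber, J. (2023). On lower bounds for the bias-variance trade-off. *Ann. Statist.* 51.

Figueroa-López, J. E. and Wu, B. (2020). Kernel estimation of spot volatility with microstructure noise using pre-averaging. arXiv:2004.01865.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1.

Gloter, A. and Jacod, J. (2001). Diffusions with measurement errors. I. Local asymptotic normality. *ESAIM Probab. Stat.* 5.

Gobet, E. (2001). Local asymptotic mixed normality property for elliptic diffusion: a Malliavin calculus approach. *Bernoulli* 7.

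Liu, Y. (2026). Volatility of volatility and leverage under infinite-variation jumps: a square-root law. arXiv:2612.00542.

Nualart, D. (2006). *The Malliavin Calculus and Related Topics*, 2nd ed. Springer.

Reiß, M. (2011). Asymptotic equivalence for inference on the volatility from noisy observations. *Ann. Statist.* 39.

Varneskov, R. T. (2017). Estimating the quadratic variation spectrum of noisy asset prices using generalized flat-top realized kernels. *Econometric Theory* 33.

Wang, C. D. and Mykland, P. A. (2014). The estimation of leverage effect with high-frequency data. *J. Amer. Statist. Assoc.* 109.

Xiong, Z., Chen, Z. and Wang, C. D. (2025). Holistic multi-scale inference of the leverage effect: efficiency under dependent microstructure noise. arXiv:2505.08654.

Xiong, Z., Chen, Z. and Wang, C. D. (2026). When does averaging across scales work? Estimating the leverage effect under dependent noise. December 2026 revision of arXiv:2505.08654.

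## Appendix: Technical Proofs

### A.1 Preliminary Results

Dividing prices by $\bar\sigma$ replaces $(\gamma,\nu)$ by $(\gamma/\bar\sigma,\nu/\bar\sigma^2)$ and divides risks by $\bar\sigma^6$. We therefore take $\bar\sigma=1$. With the bandwidths (6),

$$nh^2=\nu\tau,\qquad h=\gamma^2b^2/2,\qquad V_n\tau^{1/4}=8\gamma^2b.\tag{A.1}$$

Assumption 3 says exactly that $nh\to\infty$ and $b/\alpha\to0$.

**Lemma A1.** Extend vectors by zero before applying $\Delta$. There is $C_1$, independent of $n$, such that, as quadratic forms,

$$\Gamma^{\pm1}\preceq\nu^{\pm1}(\mathrm{Id}+C_1\Delta^{\mathsf T}\Delta).$$

*Proof.* Let $\hat z$ be the Fourier series of $z$. Then $z^{\mathsf T}\Gamma z=(2\pi)^{-1}\int\varphi|\hat z|^2$. By Cauchy–Schwarz,

$$z^{\mathsf T}\Gamma^{-1}z=\sup_y\frac{(y^{\mathsf T}z)^2}{y^{\mathsf T}\Gamma y}\le\frac1{2\pi}\int\varphi^{-1}|\hat z|^2.$$

Since $\varphi$ is smooth, even and positive, $\varphi(\omega)^{\pm1}\le\nu^{\pm1}(1+C_1|1-e^{i\omega}|^2)$. ∎

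These inequalities pass to tensor powers.

We also use the following facts (Nualart, 2006, Section 1.3). Let $\mathrm D$ be the Malliavin derivative of a Brownian motion $\mathsf W$, and let $\operatorname{div}$ be its adjoint. Let $\mathbf y$ be a square integrable random element of $L^2[0,1]$ with chaos components of order at most two. Then, for $\Xi\in\mathbb D^{1,2}$,

$$\mathbb E\langle\mathrm D\Xi,\mathbf y\rangle=\mathbb E[\Xi\operatorname{div}\mathbf y],\qquad \mathbb E\operatorname{div}\mathbf y=0,\qquad\mathbb E(\operatorname{div}\mathbf y)^2\le3\,\mathbb E\|\mathbf y\|^2.\tag{A.2}$$

If $\mathbf y=u\phi$ with $\phi$ deterministic, then $\operatorname{div}\mathbf y=u\int\phi\,d\mathsf W-\langle\mathrm Du,\phi\rangle$. We apply these facts conditionally on a second, independent Brownian motion.

### A.2 Proof of Proposition 1

(a) Coordinates of $e$ that are more than $2q$ apart are mutually independent, so separated monomials have the stated property.

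Conversely, take $e$ supported on one coordinate, with an arbitrary centered two-point law. This shows that $T$ is affine in each coordinate, hence multilinear. For $0<j-i\le2q$, let $e_i=e_j$ be a random sign and set the other coordinates to zero. This gives $\partial_i\partial_jT\equiv0$, so $T$ is separated.

(b) Expand $T(x+\sqrt\lambda\varepsilon)=\sum_I\lambda^{|I|/2}\partial_IT(x)\,\varepsilon_I$, where $\varepsilon_I=\prod_{i\in I}\varepsilon_i$ and $I$ has gaps above $2q$. Terms with $I\neq\emptyset$ have mean zero.

For two such sets $I,I'$, order their elements together, keeping repetitions, and cut at every gap above $q$. The resulting groups are independent, and each contains at most one element of each set. Thus $\mathbb E\varepsilon_I\varepsilon_{I'}$ is the sum, over bijections $\varsigma:I\to I'$, of $\prod_{i\in I}\Gamma_{i,\varsigma(i)}$. Summing over $I,I'$ gives (2).

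(c) Write $\varepsilon=\Gamma^{1/2}Z$ with $Z$ standard normal, and let $\lambda>0$. The Gaussian convolution $G(x)=\mathbb ET(x+\sqrt\lambda\varepsilon)$ converges absolutely for every $x$, so it is smooth. Differentiating the density gives

$$\mathbb E[TZ]=\sqrt\lambda\,\Gamma^{1/2}\nabla G,\qquad \mathbb E[T(ZZ^{\mathsf T}-\mathrm{Id})]=\lambda\,\Gamma^{1/2}\nabla^2G\,\Gamma^{1/2}.$$

By Bessel's inequality for Hermite polynomials, the variance is at least $\lambda|\nabla G|_\Gamma^2+\tfrac12\lambda^2|\nabla^2G|_\Gamma^2$. Unbiasedness means $G=T$. ∎

### A.3 Proof of Proposition 2

**Separation.** For large $n$, $F$ is supported in $[b/2,1-b/2]^3$. After summation by parts, the coefficient of $Y_iY_jY_k$ in (3) is minus the mixed third backward difference of $F$. Both $K'$ and $w'$ vanish near zero. Hence, for some $c,C>0$, this coefficient vanishes unless $|t_j-t_i|\ge cb$ and $ch\le|t_k-t_j|\le Ch$. Since $nh\to\infty$ and $h=o(b)$, the statistic is separated.

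**Kernel norms.** Let $\widetilde F$ be the sum of $F$ over the six permutations of its arguments. The terms form three pairs with disjoint supports, according to which argument is far from the other two. One pair is

$$-\frac{\chi(r)}b\Big\{K'\Big(\frac{s-r}b\Big)+K'\Big(\frac{t-r}b\Big)\Big\}\,w\Big(\frac{t-s}h\Big).$$

A derivative costs $h^{-1}$ on $w$ and $b^{-1}$ on the other factors. Substituting $(s-r)/b$ and $(t-s)/h$ gives

$$\begin{aligned}
\|\widetilde F\|^2&\sim\frac{12h}b\|K'\|^2\|w\|^2,&\|\partial_1\widetilde F\|^2&\sim\frac8{hb}\|K'\|^2\|w'\|^2,\\
\|\partial_1\partial_2\widetilde F\|^2&\sim\frac4{h^3b}\|K'\|^2\|w''\|^2,\quad&\|\partial_1\partial_2\partial_3\widetilde F\|^2&=O(h^{-3}b^{-3}).
\end{aligned}\tag{A.3}$$

Because $nh\to\infty$, these relations also hold for step versions on the sampling grid, with divided differences in place of derivatives. All kernels inside stochastic integrals below are these step versions. Note that $\widetilde F(r,s,s)=2F(r,s,s)$.

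**Variance due to noise.** For predictable $\phi$ supported on an interval of length $O(b)$,

$$\Big\|\int\phi\,dX\Big\|_2\le(1+O(\sqrt b))\Big(\int\mathbb E\phi^2\Big)^{1/2}.\tag{A.4}$$

Differentiating $\widehat L=\frac16\sum\widetilde F\,\Delta Y\Delta Y\Delta Y$ and using Itô's formula gives

$$\partial_{y_i}\widehat L(X)=-\frac1n\Big\{\iint_{s<t}\partial_1\widetilde F(t_i,s,t)\,dX_s\,dX_t+\frac12\int\partial_1\widetilde F(t_i,s,s)\sigma_s^2\,ds\Big\},$$

$$\partial_{y_i}\partial_{y_j}\widehat L(X)=n^{-2}\int\partial_1\partial_2\widetilde F(t_i,t_j,t)\,dX_t.$$

The Lebesgue integral in the first line is $O(b^{-1})$, and $b^{-2}=o((hb)^{-1})$. Applying (A.4) to each stochastic integral yields

$$\mathbb E|\nabla\widehat L|^2\le\frac{1+o(1)}{2n}\|\partial_1\widetilde F\|^2,\qquad
\mathbb E|\nabla^2\widehat L|^2\le\frac{1+o(1)}{n^2}\|\partial_1\partial_2\widetilde F\|^2,\qquad
|\nabla^3\widehat L|^2=O((nhb)^{-3}).$$

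A further difference in a free index multiplies the first two bounds by $O((nh)^{-2})$. By Lemma A1, passing to $\Gamma$-norms therefore multiplies them by $\nu+o(1)$ and $\nu^2+o(1)$. The third-order term is smaller than the second-order bound by a factor $O(1/(nb^2))$. Now (2) gives (5).

**Error due to discretization.** A continuous semimartingale $J$ starting at zero satisfies $J^3=6\iiint dJ\,dJ\,dJ+3J\langle J\rangle$. Polarizing this identity gives

$$\widehat L(X)=\iiint_{r<s<t}\widetilde F\,dX_r\,dX_s\,dX_t+\sum_i\Delta X_i\int F(t_i,s,s)\sigma_s^2\,ds.\tag{A.5}$$

Put $K_n(r,u)=\int_u^1F(r,s,s)\,ds$, using the step version of $F$. Since $K'$ is odd, $K_n(r,0)=0$, and $K_n$ vanishes for $|u-r|>r_0b+2/n$. Also

$$K_n(r,u)=\chi(r)K((u-r)/b)+O(1/(nb)),\qquad 1/(nb)=o(b).$$

The last integral in (A.5) equals $\int K_n(t_i,u)\,d\sigma_u^2$. In Itô's product formula the covariation term is then $\int K_n(u,u)\,d\langle X,\sigma^2\rangle_u=L+O(b)$. Therefore

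$$\widehat L(X)-L=\int(P_t+P_t^*)\,dX_t+\int Q_t\,d\sigma_t^2+O(b),\tag{A.6}$$

where

$$P_t=\int_0^tK_n(t,u)\,d\sigma_u^2,\qquad Q_t=\int_0^tK_n(r,t)\,dX_r,\qquad P_t^*=\iint_{r<s<t}\widetilde F(r,s,t)\,dX_r\,dX_s.$$

These integrals involve only $[t',t]$, with $t'=(t-2r_0b)_+$. By the Burkholder–Davis–Gundy inequality they are $O(\sqrt b)$ in every $L^p$. Times within $O(b)$ of the endpoints thus contribute $O(b)$ to (A.6) in $L^2$, and we discard them.

All coefficients of $X$ and $\sigma^2$ are bounded. Their increments over lags $O(b)$ are $o(1)$ in every $L^p$, uniformly over $\mathcal P(A)$. By the same inequality and Hölder's inequality, we may freeze at $t'$ every coefficient in the time-$t$ integrand of (A.6), and delete the inner drifts, at a total $L^2$ cost of $o(\sqrt b)$. This replaces $P_t,Q_t,P_t^*$ by

$$2\sigma(fI^W+gI^B),\qquad\sigma I^W,\qquad\sigma^2\iint_{r<s<t}\widetilde F\,dW_r\,dW_s.$$

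Here $I^W=\int_{t'}^tK((t-u)/b)\,dW_u$ has variance $b\|K\|^2/2$, and $I^B$ is defined likewise.

The outer drift integrands are now centered given $\mathcal F_{t'}$, so they are uncorrelated at lags above $2r_0b$. Their integral is $O(b)$ in $L^2$. By orthogonality of Wiener chaoses, the martingale part has variance density

$$\mathbb E\Big[4\sigma_{t'}^4(2f_{t'}^2+g_{t'}^2)\,b\|K\|^2+\sigma_{t'}^6\iint_{r<s<t}\widetilde F^2\,dr\,ds\Big].$$

Its integral is at most $4\gamma^2b\|K\|^2+\|\widetilde F\|^2/6$. With (A.3), this proves (4). ∎

### A.4 Proof of Theorem 1

For smooth $G:\mathbb R^{n+1}\to\mathbb R$, define

$$\mathcal E(G)=\mathbb E(G(X)-L)^2+m_1\mathbb E|\nabla G(X)|_\Gamma^2+\frac{m_2}2\mathbb E|\nabla^2G(X)|_\Gamma^2.$$

By (1) and Proposition 1, $\int R_\lambda(T)\,d\Pi\ge\mathcal E(T)$ for $T\in\mathcal U_n$. With $h,b$ as in (6), it suffices to show that for a suitable $A$, all large $n$ and all smooth $G$,

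$$\sup_{\mathcal P(A)}\mathcal E(G)\ge(1-\eta)\,8\gamma^2b.\tag{A.7}$$

**A parametric family.** Fix $M\ge2$. Choose a smooth $\Psi$ with $1-M^{-2}\le\Psi\le1$, whose derivative is even, has compact support and satisfies $0\le\Psi'\le1=\Psi'(0)$. Put $\theta_0=M\sqrt b$ and $\gamma_1^2=\gamma^2-2\theta_0^2$. For $|\theta|\le\theta_0$, let

$$dU=-\kappa U\,dt+\gamma_1\,dB+\theta\,dW,\qquad U_0=0,\qquad\sigma=\Psi(U),\qquad dX=\sigma\,dW.$$

Since $\operatorname{Var}U_t\le\gamma^2/(2\kappa)$, we can fix $\kappa$ so large that $\|1-\Psi'(U_t)\|_2\le M^{-2}$ for all $t,\theta,n$.

Here $f=\theta\Psi'(U)$ and $g=\gamma_1\Psi'(U)$, so $2f^2+g^2\le\gamma^2$. The coefficients $a,f,g$ are uniformly bounded and uniformly Lipschitz functions of $U$. The family therefore lies in one class $\mathcal P(A)$, with $A$ independent of $n$. Moreover,

$$\|L-2\theta\|_2\le6\sqrt b/M.\tag{A.8}$$

Below, $C$ may depend on $M,\Psi,\kappa,\gamma$ and the noise, whereas $C_0$ depends only on $\gamma$. All estimates are uniform in $\theta$.

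**Lemma A2.** There are a centered random variable $S$, a random vector $z$ and a random matrix $H$ such that, for every $G\in C_c^\infty$,

$$\partial_\theta\mathbb EG(X)=\mathbb E\big[G(X)S+\langle\nabla G(X),z\rangle+\langle\nabla^2G(X),H\rangle\big].$$

They can be chosen so that

$$\mathcal I(S,z,H):=\mathbb ES^2+\frac1{m_1}\mathbb E|z|_{\Gamma^{-1}}^2+\frac2{m_2}\mathbb E|H|_{\Gamma^{-1}}^2$$

satisfies $\sqrt{b\,\mathcal I}\le(2\gamma^2)^{-1/2}+C_0M^{-1/2}+o(1)$.

*Proof.* We absorb the slow part of $\partial_\theta U$ into $B$. We then divide the remaining perturbation of $X$, frequency by frequency, among $S$, $z$ and $H$.

*Step 1: smoothing $W$.* Divide the sampling intervals as evenly as possible into $\lfloor1/(Mh)\rfloor$ consecutive cells $[s_j,s_{j+1}]$. Cell $j$ contains $n_j$ intervals and has length $\ell_j=n_j/n\sim Mh$. Let $\mathsf P$ be the orthogonal projection of $L^2[0,1]$ onto functions that are constant on cells.

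Take the orthonormal basis $e_m(t)=\sqrt2\cos(\omega_mt)$, where $\omega_m=(m-\frac12)\pi$. Define $\mathsf Ce_m=c_me_m$, with $c_m=(1+b^2\omega_m^2)^{-1}$ for $m\le n$ and $c_m=0$ otherwise. Riemann sums give

$$\sum_mc_m^2\sim\frac1{4b},\qquad\sum_m\frac{(1-c_m)^2}{\omega_m^2}\sim\frac b4.\tag{A.9}$$

Define the smooth process

$$\overline W_t=\int\mathsf P\mathsf C1_{[0,t]}\,dW=\sum_{m\le n}c_m\Big(\int\mathsf Pe_m\,dW\Big)\int_0^te_m .$$

Its derivative satisfies $\mathbb E\|\overline W'\|^2\le\sum c_m^2$ and $\mathbb E(\overline W'_t)^2\le2\sum c_m^2$.

Put $v_j=W_{s_j}-\overline W_{s_j}=\int\mathsf P(\mathrm{Id}-\mathsf C)1_{[0,s_j]}\,dW$, a linear combination of cell increments of $W$. Then $\|v_j\|_2\le\psi(s_j)$, where $\psi(t)=\|(\mathrm{Id}-\mathsf C)1_{[0,t]}\|$. By (A.9), $\psi^2\le Cb$ and $\|\psi\|^2\sim b/4$. Also $|\psi(t)-\psi(s)|\le|t-s|^{1/2}$ and $h=o(b)$. Hence

$$\sum_j\mathbb Ev_j^2\le(1+o(1))\frac b{4Mh}=\frac{1+o(1)}{2\gamma^2Mb}.\tag{A.10}$$

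*Step 2: integration by parts in $B$.* Write $J=\int\Psi'(U)\,dW$ and $\dot U_t=\partial_\theta U_t=\int_0^te^{-\kappa(t-s)}dW_s$. Then $\partial_\theta X=\int\dot U\,dJ$ in $L^2$. Set

$$\mathbf b=\gamma_1^{-1}(\overline W'+\kappa\overline W-\kappa W),\qquad S_1=\int\mathbf b\,dB.$$

This is a Wiener integral given $W$, and (A.9) gives

$$\mathbb ES_1^2\le\frac{1+o(1)}{4\gamma^2b}.\tag{A.11}$$

The derivative of $U$ with respect to $B$ in direction $\mathbf b$ solves $x'+\kappa x=\gamma_1\mathbf b$ with $x_0=0$. It therefore equals $\overline W+\dot U-W$. The corresponding derivative of $X$ is $\int(\overline W+\dot U-W)\,dJ$. For the adapted part of $\mathbf b$ this follows from stochastic Fubini. The other part is a finite sum of deterministic functions with $W$-measurable coefficients, which are taken outside the integral. Thus $\int\overline W\,dJ$ is understood pathwise. By (A.2),

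$$\partial_\theta\mathbb EG=\mathbb E[GS_1]+\mathbb E\langle\nabla G,y\rangle,\qquad y_t=\int_0^t(W-\overline W)\,dJ.\tag{A.12}$$

*Step 3: decomposing $y$.* Put $\rho=\theta/\sqrt{\gamma_1^2+\theta^2}=O(\sqrt b)$ and $\bar\rho=\sqrt{1-\rho^2}$. The Brownian motions $Z=\bar\rho B+\rho W$ and $W^\perp=\bar\rho W-\rho B$ are independent, and $U$ is a function of $Z$. From now on $\mathrm D$ and $\operatorname{div}$ refer to $W^\perp$, given $Z$. In particular, $\langle\mathrm DX_t,\phi\rangle=\bar\rho\int_0^t\sigma\phi$, and $y_t$ has chaos components of order at most two.

For $t$ in cell $j$,

$$y_t-y_{s_j}=v_j(J_t-J_{s_j})+\int_{s_j}^t(W_s-W_{s_j})\,dJ_s-\int_{s_j}^t\overline W'_s(J_t-J_s)\,ds.$$

The last two terms have $L^2$ norms $O(h)$ and $O(h^{3/2}b^{-1/2})$. Also,

$$\|J_t-J_{s_j}-\Psi'(U_{s_j})(W^\perp_t-W^\perp_{s_j})\|_4\le C(h+\sqrt{bh}).$$

Put $u_j=\Psi'(U_{s_j})v_j$, so that $|u_j|\le|v_j|$. Since $\|v_j\|_4\le C\sqrt b$ and $b\sqrt h\asymp h$,

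$$\|y_t-y_{s_j}-u_j(W^\perp_t-W^\perp_{s_j})\|_2\le Ch.\tag{A.13}$$

Let $\bar y$ interpolate $y$ linearly between cell endpoints. By (A.10), (A.13) and Gaussian fourth moments, for large $n$,

$$\mathbb E\|\bar y'\|^2\le6\sum_j\mathbb Ev_j^2+C\le\frac{C_0}{Mb}.\tag{A.14}$$

For $1\le k<n_j$, let $\phi_{jk}$ equal $\sqrt{2/\ell_j}\cos(\pi k(i-\frac12)/n_j)$ on the $i$th sampling interval of cell $j$, and zero outside that cell. These functions are orthonormal and orthogonal to the range of $\mathsf P$. The primitive $\Phi_{jk}$ of $\phi_{jk}$ vanishes outside the cell, and

$$\Phi_{jk}(s_j+i/n)=\sqrt{2/\ell_j}\,\frac{\sin(\pi ki/n_j)}{\omega_{jk}},\qquad\omega_{jk}=2n\sin\frac{\pi k}{2n_j}.$$

The vectors $\Phi_{jk}$ are orthogonal, as are the vectors $\Delta\Phi_{jk}$, with

$$|\Phi_{jk}|^2=n/\omega_{jk}^2,\qquad|\Delta\Phi_{jk}|^2=1/n.\tag{A.15}$$

The variables $\xi_{jk}=\int\phi_{jk}\,dW^\perp$ are independent standard normals, independent of $Z$ and of all $u_j$. On the sampling grid, $\sum_k\xi_{jk}\Phi_{jk}$ is the bridge of $W^\perp$ over cell $j$. Therefore (A.13) gives

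$$y=\bar y+\sum_{j,k}u_j\xi_{jk}\Phi_{jk}+r,\qquad\mathbb E|r|^2\le Cnh^2.\tag{A.16}$$

*Step 4: splitting the frequencies.* Put

$$\Omega(x)=1+2\alpha x^2+\beta^2x^4,\qquad x_{jk}=h\omega_{jk},\qquad\Omega_{jk}=\Omega(x_{jk}),\qquad\iota_{jk}=1+C_1\omega_{jk}^2/n^2.$$

For fixed $k$, we have $x_{jk}\to\pi k/M$ and $\iota_{jk}\to1$. For all $k$ and large $n$, we have $x_{jk}\ge k/M$ and $\iota_{jk}\le1+4C_1$. Since $\Omega$ is increasing on $[0,\infty)$ and $\Omega(x)\ge1+x^4$, dominated convergence gives, uniformly in $j,\alpha,\beta$,

$$\sum_k\frac{\iota_{jk}^2}{\Omega_{jk}}\le\frac M\pi\int_0^\infty\frac{dx}{\Omega(x)}+o(1)=\frac M{2\sqrt{2\alpha+2\beta}}+o(1)=\frac M4+o(1).\tag{A.17}$$

Split each summand in (A.16) into three parts, with weights $1/\Omega_{jk}$, $2\alpha x_{jk}^2/\Omega_{jk}$ and $\beta^2x_{jk}^4/\Omega_{jk}$.

The first part is the primitive of $\mathbf y=\sum u_j\xi_{jk}\phi_{jk}/\Omega_{jk}$. By (A.10) and (A.17), $\mathbb E\|\mathbf y\|^2\le C_0/b$. Since $\mathrm Du_j$ is constant on cells,

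$$S_2:=\operatorname{div}\mathbf y=\sum_{j,k}u_j(\xi_{jk}^2-1)/\Omega_{jk}.$$

By (A.2), this part and $\bar y$ together contribute $\mathbb E[G(S_2+S_3)]$ to (A.12), where

$$S_3=\operatorname{div}\Big(\frac{\mathbf y+\bar y'}{\bar\rho\sigma}-\mathbf y\Big),\qquad\|S_3\|_2\le\frac{C_0}{\sqrt{Mb}}.\tag{A.18}$$

The bound uses (A.14) and $|1/(\bar\rho\sigma)-1|\le2M^{-2}$ for large $n$.

We keep the second part as the vector

$$z_0=\sum_{j,k}\frac{2\alpha x_{jk}^2}{\Omega_{jk}}\,u_j\xi_{jk}\Phi_{jk}.$$

For the third part, let $\tilde\phi_{jk}=\sigma_{s_j}\phi_{jk}/\sigma$. The derivative of $X$ in this direction is exactly $\bar\rho\sigma_{s_j}\Phi_{jk}$. Moreover, $\operatorname{div}(u_j\tilde\phi_{jk})=u_j\xi_{jk}-r_{jk}$, where

$$r_{jk}=\langle\mathrm Du_j,\tilde\phi_{jk}-\phi_{jk}\rangle-u_j\int(\tilde\phi_{jk}-\phi_{jk})\,dW^\perp.$$

We have $\|\mathrm Du_j\|\le C\sqrt b$. The norm $\|\tilde\phi_{jk}-\phi_{jk}\|$ is at most twice the oscillation of $\sigma$ on the cell, which is $O(\sqrt h)$ in $L^4$. Hence $\|r_{jk}\|_2\le C\sqrt{bh}$. Applying (A.2) to $\Xi=\langle\nabla G,\Phi_{jk}\rangle$ gives

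$$\mathbb E[u_j\xi_{jk}\langle\nabla G,\Phi_{jk}\rangle]=\mathbb E[\bar\rho\sigma_{s_j}u_j\langle\nabla^2G,\Phi_{jk}\otimes\Phi_{jk}\rangle]+\mathbb E[r_{jk}\langle\nabla G,\Phi_{jk}\rangle].$$

The identity in the lemma therefore holds with $S=S_1+S_2+S_3$, $z=z_0+z_1$, and

$$H=\sum_{j,k}\frac{\beta^2x_{jk}^4}{\Omega_{jk}}\,\bar\rho\sigma_{s_j}u_j\,\Phi_{jk}\otimes\Phi_{jk},\qquad z_1=r+\sum_{j,k}\frac{\beta^2x_{jk}^4}{\Omega_{jk}}\,r_{jk}\Phi_{jk}.$$

*Step 5: bounding $\mathcal I$.* Since $\sum_{j,k}\omega_{jk}^{-2}\le Ch$, we have $\mathbb E|z_1|^2\le Cnh^2$. By Lemma A1 and Assumption 3,

$$m_1^{-1}\mathbb E|z_1|_{\Gamma^{-1}}^2\le C/\alpha=o(1/b).\tag{A.19}$$

Let $\Sigma=\nu^{-1}(\mathrm{Id}+C_1\Delta^{\mathsf T}\Delta)\succeq\Gamma^{-1}$. By (A.1) and (A.15), the $\Phi_{jk}$ are $\Sigma$-orthogonal, with $|\Phi_{jk}|_\Sigma^2=\tau\iota_{jk}/x_{jk}^2$. Using $m_1=\alpha\tau$, $m_2=\beta^2\tau^2$, (A.10) and (A.17), we obtain

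$$\mathcal I(S_2,z_0,H)\le\sum_{j,k}\mathbb Eu_j^2\,\iota_{jk}^2\,\frac{2+4\alpha x_{jk}^2+2\beta^2x_{jk}^4}{\Omega_{jk}^2}
=2\sum_j\mathbb Eu_j^2\sum_k\frac{\iota_{jk}^2}{\Omega_{jk}}\le\frac{1+o(1)}{4\gamma^2b}.$$

Under $(W,B)\mapsto(-W,-B)$, the variable $S_1$ is even and $S_2$ is odd, because $\Psi'$ is even. They are therefore orthogonal, and (A.11) gives

$$\mathcal I(S_1+S_2,z_0,H)\le\frac{1+o(1)}{2\gamma^2b}.$$

The triangle inequality for $\sqrt{\mathcal I}$, with (A.18) and (A.19), proves the lemma. ∎

**Completion of the proof.** Give $\theta$ the density $\varpi(\theta)=\theta_0^{-1}\cos^2(\pi\theta/(2\theta_0))$ on $[-\theta_0,\theta_0]$. Its Fisher information is $\pi^2/(M^2b)$. Let $\overline{\mathcal E}(G)$ be the prior average of $\mathcal E(G)$, with $L$ replaced by $2\theta$.

First take $G\in C_c^\infty$. Integration by parts in $\theta$, Lemma A2 and $\mathbb ES=0$ give

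$$2=\int\mathbb E\Big[(G-2\theta)\Big(S+\frac{\varpi'}\varpi\Big)+\langle\nabla G,z\rangle+\langle\nabla^2G,H\rangle\Big]\varpi\,d\theta.$$

By Cauchy–Schwarz,

$$4\le\overline{\mathcal E}(G)\Big(\sup_\theta\mathcal I+\frac{\pi^2}{M^2b}\Big).$$

This extends to every smooth $G$ with $\overline{\mathcal E}(G)<\infty$. Indeed, multiply $G$ by $\zeta(x/k)$, where $\zeta\in C_c^\infty$ equals one near zero, and let $k\to\infty$ by dominated convergence. With (A.8), it follows that

$$\Big(b^{-1}\sup_{\mathcal P(A)}\mathcal E(G)\Big)^{1/2}\ge\frac2{(2\gamma^2)^{-1/2}+C_0M^{-1/2}+\pi/M+o(1)}-\frac6M,$$

where $o(1)$ does not depend on $G$. Taking $M$ large proves (A.7). ∎

### A.5 Proof of Theorem 2

Integrate (5) against $\Pi$, add (4) and use (A.1). This gives

$$\mathcal R_A(\widehat L,\Pi)\le(1+o(1))\,4\gamma^2b\Big\{\|K\|^2+\tfrac14\|K'\|^2\mathcal J_\beta(w)\Big\},\tag{A.20}$$

where $\mathcal J_\beta(w)=\|w\|^2+(4-2\beta)\|w'\|^2+\beta^2\|w''\|^2$. For even $w\in H^2(\mathbb R)$ with $w(0)=1$, expanding the square and integrating by parts shows that

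$$\mathcal J_\beta(w)=4+2\int_0^\infty(\beta w''+2w'+w)^2.$$

The solution of (7) decays exponentially, so $\mathcal J_\beta(w_\beta)=4$. With $K=e^{-|x|}$, the braces in (A.20) then equal $2$.

Subtract a fixed flat-top kernel from each of these two functions. The remainders, restricted to $(0,\infty)$, lie in $H_0^1$ for $K$ and in $H_0^2$ for $w_\beta$. Both functions are therefore limits of flat-top kernels in the relevant norms. For fixed $w$, the quantity $\mathcal J_\beta(w)$ is continuous in $\beta$. By compactness of $[1,2]$, one $K$ and finitely many $w$ make the braces at most $2(1+\eta)$ for every $\beta$. Now use (A.1). ∎

### A.6 Proof of Theorem 3

Take $\Pi=(1-p)\delta_0+p\delta_1$, so that $\tau=(p+\sqrt p)/2$. Fix a small $\eta'>0$. If $p\le1$ and $n^{2/3}p\to\infty$, then (1) and Theorem 1 give, for large $A$ and $n$,

$$D_n+pN_n\ge(1-\eta')\,2^{-1/4}V_n\,p^{1/8}.\tag{A.21}$$

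For part 1, put $p=\delta n^{2-8d}$. Then $D_n\ge(c\delta^{1/8}-C\delta)n^{-d}$, and the coefficient is positive for small $\delta$.

For part 2, put $p=D_n/(7N_n)$. Part 1 with $d=2/7$ gives $cn^{-2/7}\le p\le1/7$. Raising (A.21) to the eighth power yields

$$D_n^7N_n\ge(1-\eta')^8\,\frac{7^7V_n^8}{4\cdot8^8}=(1-\eta')^8\,\frac{C^*}{n^2}.$$

For part 3, use the estimator of Theorem 2 with $p=n^{2-8d}$. The bounds (4) and (5) are separately uniform over $\mathcal P(A)$, so

$$D_n+pN_n\le(1+\eta'+o(1))V_n\tau^{1/4}.$$

This gives both rates. The arithmetic–geometric mean inequality gives $D_n^7N_n\le7^7(D_n+pN_n)^8/(8^8p)$. If $d>1/4$, then $\tau^2/p\to1/4$, which gives the constant. ∎

### A.7 Proof of Proposition 3

For each listed level $\lambda$, take the estimator of Theorem 2 for $\Pi=\delta_\lambda$. For level zero, take the one for the point mass at $(\log n)^4/n$. By (4), its noise-free risk is $O(n^{-1/2}\log n)$. Truncate all of them to $[-2\gamma,2\gamma]$, which contains $L$. Put

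$$\hat\lambda=\frac1{2(n-q)\,\mathbb E\varepsilon_0^2}\sum_{i=0}^{n-q-1}(Y_{i+q+1}-Y_i)^2.$$

The pure-noise part of $\hat\lambda$ is an average of finitely dependent, square integrable variables with mean $\lambda$. Each term involving $X$ has $L^2$ norm $O(n^{-1/2})$. Thus $\mathbb E(\hat\lambda-\lambda)^2=O(1/n)$.

Select the estimator whose level is closest to $\hat\lambda$. A wrong selection has probability $O(1/n)$, and by truncation it adds only $O(1/n)$ to the risk. ∎
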